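\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{On the continuum t-SNE energy:\\ short proofs of consistency and one dimensional well-posedness}
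\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calder, Huang, Murray and Pickarski showed that the rescaled t-SNE energy converges to a non-convex continuum energy, and that this limit has an essentially unique Lipschitz minimizer when the data and the embedding are one dimensional. We give simpler proofs of both results.

The largest simplification is in the second. The one dimensional energy is convex in the logarithm of the slope, so existence, uniqueness and global minimality follow from the intermediate value theorem and one pointwise inequality. No truncation or iteration is needed. For consistency, exchanging the order of integration removes a cutoff parameter and sharpens the estimate for the attraction. We also correct the rate stated for the repulsion in embedding dimension at least three.
\end{abstract}

\tableofcontents

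\section{Introduction}

The t-SNE algorithm \cite{MH} represents data $x_1,\dots,x_n\in\R^d$ by points in a low dimensional space $\R^m$. It chooses these points by minimizing a Kullback-Leibler divergence. Up to a constant, this divergence is the sum of an \emph{attraction} between neighboring data points and a \emph{repulsion} between all pairs.

Several authors have studied what happens as $n\to\infty$. Auffinger and Fletcher \cite{AF} obtained a nonlocal limit when the number of neighbors is proportional to $n$. For sparse graphs, Murray and Pickarski \cite{MP} showed that the unscaled problem degenerates, and proved consistency for a model with stronger attraction. Calder, Huang, Murray and Pickarski \cite{CHMP} rescaled the embedding instead. Their two main results are that the energy is then consistent with a continuum energy of Perona-Malik type, and that this energy has a unique Lipschitz minimizer, up to translation and reflection, when $d=m=1$. Later work of Haridas and Murray \cite{HM} concerns critical points of the nonlocal energies. We know of no proofs of these two results other than those in \cite{CHMP}.

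\subsection{Outline and summary of the proofs}

We reprove both results, using no lemma from \cite{CHMP}.

Section \ref{sec:consistency} treats consistency \cite[Theorems 2.12, 2.15 and 2.21]{CHMP}. The original analysis of the attraction passes through a U-statistic and a nonlocal energy. It removes a boundary strip of width $r$ twice, each time paying for the tail of the kernel. We keep the attraction as an average of ratios, as in \cite[Section 4.3]{MP}, and estimate its bias for one displacement at a time. The strip and the tail disappear, and the bias is $\O(h)$, where $h$ is the bandwidth. The repulsion is read off in every dimension from a single integral of the autocorrelation of the embedded density. For $m\ge3$ two of the rates printed in \cite{CHMP} are false, and we prove the optimal ones in their place (Remark \ref{rem:rates}).

Section \ref{sec:1D} treats well-posedness \cite[Proposition 3.4 and Theorem 3.7]{CHMP}, and needs only the definitions from Section \ref{sec:consistency}. The original proof first shows that an auxiliary function is strictly convex, by a Stieltjes integration by parts. It then proves a truncation lemma along a flow, and finally runs two monotone iterations, the first of which requires an a priori bound. We replace all of this by one observation: if $\Phi$ is the attraction potential, then
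\[
v\mapsto v\Phi'(v)\quad\text{increases strictly from $0$ to $2$.}
\]
In particular $\Phi$ is convex in $\log v$. Convexity in logarithmic variables is the basic device of geometric programming \cite{DPZ,BKVH}, and the inequality that finishes our proof is Gibbs' inequality. Our contribution is to notice that they apply here. The reduction to the slope and the parametrization of the Euler-Lagrange equation by a scalar are taken from \cite{CHMP}.

Appendix \ref{app} states the concentration inequalities, the maximal theorem and the area formula in the forms we use.

\section{Scaling limits of the energy}\label{sec:consistency}

\subsection{Definitions and assumptions}

We work in the setting of \cite{CHMP}, except that three moments of the kernel suffice in place of four.

\begin{assumption}\label{ass}
The following hold throughout.
\begin{enumerate}
\item[(i)] \textbf{Data.} $\Omega\subset\R^d$ is a bounded open set with Lipschitz boundary. The points $x_1,\dots,x_n$, $n\ge2$, are independent, with a Lipschitz density $\rho$ on $\Omega$ that lies between two positive constants.
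\item[(ii)] \textbf{Graph.} The kernel $\eta:[0,\infty)\to[0,\infty)$ is nonincreasing, with $\int_{\R^d}\eta(|z|)\,dz=1$ and $\int_{\R^d}\eta(|z|)|z|^3\,dz<\infty$. The function $\sigma$ is continuous on $\Omega$, and $0<\sigma_{\min}\le\sigma\le\sigma_{\max}$.
\item[(iii)] \textbf{Embedding.} $T:\Omega\to\R^m$ is a bounded Borel map, and $T(x_1)$ has a density $\rho_Y\in L^2(\R^m)$.
\end{enumerate}
\end{assumption}

For a bandwidth $h>0$ put
\[
w(x,y)=\frac1{(h\sigma(x))^d}\,\eta\Big(\frac{|x-y|}{h\sigma(x)}\Big),\qquad
\ell(x,y)=\log\Big(1+\frac{|T(x)-T(y)|^2}{h^2}\Big).
\]
Up to an additive constant, the t-SNE energy of the points $T(x_i)/h$ is $\Ec_n[T]=\Ac_n[T]+\Rc_n[T]$, where
\[
\Ac_n[T]=\frac1n\sum_{i=1}^n\frac{\sum_{j=1}^n w(x_i,x_j)\ell(x_i,x_j)}{\sum_{j=1}^n w(x_i,x_j)},\qquad
\Rc_n[T]=\log\Big(\frac1{n(n-1)}\sum_{i\ne j}e^{-\ell(x_i,x_j)}\Big).
\]
For $s\in(0,\infty]$ the continuum energy is $\Ec[T;\Phi_s]=\Ac[T;\Phi_s]+\Rc[T]$, where
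\[
\Ac[T;\Phi_s]=\int_\Omega\Phi_s(\sigma DT)\rho\,dx,\qquad
\Phi_s(A)=\int_{\R^d}\eta(|z|)\log(s^{-2}+|Az|^2)\,dz,
\]
and
\[
e^{\Rc[T]}=\int_{\R^m}\rho_Y^2\,dy\quad(m\le2),\qquad
e^{\Rc[T]}=\iint\frac{\rho_Y(y)\rho_Y(y')}{|y-y'|^2}\,dy\,dy'\quad(m\ge3).
\]

\textbf{Notation.} Unless stated otherwise, the positive constants $c,C$ and those implicit in $\O(\cdot)$ depend only on $\Omega,\rho,\eta,\sigma$. We write $B_t=B(0,t)$, $\|\cdot\|_p$ for the $L^p$ norm, and $p'=p/(p-1)$. We use two standard properties of bounded Lipschitz sets:
\begin{equation}\label{eq:geom}
|\Omega\cap B(x,t)|\ge ct^d\quad(x\in\Omega,\ t\le1),\qquad
|\{x\in\Omega:\dist(x,\partial\Omega)\le t\}|\le Ct\quad(t>0).
\end{equation}

\subsection{Consistency of the attraction}

\begin{theorem}\label{thm:A}
Let $K=\Lip(T)^2+\Lip(DT)^2<\infty$, and let $s>0$, $h\le c$ and $0\le\lambda\le c\sqrt{nh^d}$. With probability at least $1-3ne^{-\lambda^2}$,
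\[
\big|\Ac_n[sT]-2\log s-\Ac[T;\Phi_s]\big|\le Cs^2K\Big(\frac{\lambda}{\sqrt{nh^d}}+h\Big).
\]
\end{theorem}

This implies \cite[Theorems 2.12 and 2.15]{CHMP}, where the last term $h$ is replaced by a number $r\ge h$ plus a tail integral of $\eta$.

\begin{proof}
Since $\Phi_1(sA)=\Phi_s(A)+2\log s$, we may take $s=1$. We may also assume $\lambda\ge1$, as the claim is otherwise empty. Set $\eps=\lambda/\sqrt{nh^d}\le c$ and
\[
N(x)=\int_\Omega w(x,y)\ell(x,y)\rho(y)\,dy,\qquad V(x)=\int_\Omega w(x,y)\rho(y)\,dy.
\]
Throughout we write $y=x+h\sigma(x)z$, so that $0\le\ell(x,y)\le CK|z|^2$. Monotonicity of $\eta$ gives $\eta\le\eta(0)$ and $t^{d+2}\eta(t)\le C\int\eta(|z|)|z|^2dz$, so $(1+t^2)\eta(t)$ is bounded. Hence
\begin{equation}\label{eq:bounds}
w\le Ch^{-d},\qquad w\ell\le CKh^{-d},\qquad N\le CK,\qquad c\le V\le C.
\end{equation}
The lower bound on $V$ uses \eqref{eq:geom} and the positivity of $\eta$ near $0$.

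1. \emph{Fluctuations.} Condition on $x_i$ and apply Bernstein's inequality \eqref{eq:bern} to the terms $j\ne i$ of each sum below. By \eqref{eq:bounds}, with probability at least $1-2e^{-\lambda^2}$,
\[
\frac1{n-1}\sum_j w(x_i,x_j)\ell(x_i,x_j)=N(x_i)+\O(K\eps),\qquad
\frac1{n-1}\sum_j w(x_i,x_j)=V(x_i)+\O(\eps).
\]
The terms $j=i$ contribute $0$ and $\O(1/(nh^d))=\O(\eps)$, respectively. As $\eps$ is small, the ratio of the two sums is $(N/V)(x_i)+\O(K\eps)$. Now apply \eqref{eq:bern} to the independent variables $(N/V)(x_i)\in[0,CK]$. With probability at least $1-(2n+1)e^{-\lambda^2}$ we get
\[
\Ac_n[T]=\int_\Omega\frac NV\,\rho\,dx+\O(K\eps).
\]

2. \emph{Bias.} Let $\ell_0(x,z)=\log(1+|\sigma(x)DT(x)z|^2)\le CK|z|^2$ and $f(x)=\int\eta(|z|)\ell_0(x,z)\,dz\le CK$. Then $\Ac[T;\Phi_1]=\int_\Omega f\rho\,dx$, so it remains to show $\int_\Omega|N-fV|\,dx\le CKh$. We have
\[
N(x)-f(x)V(x)=\int_{\R^d}\eta(|z|)e(x,z)\,dz,\qquad
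e=\big(\ell(x,y)-f(x)\big)\rho(y)-\big(\ell_0(x,z)-f(x)\big)\rho(x),
\]
because the second product integrates to zero. The first product is read as $0$ when $y\notin\Omega$.

Fix $z$. If $\dist(x,\partial\Omega)>h\sigma_{\max}|z|$, the segment from $x$ to $y$ lies in $\Omega$, and Taylor's theorem gives
\[
|\ell-\ell_0|\le\Big|\,h^{-2}|T(y)-T(x)|^2-|\sigma(x)DT(x)z|^2\Big|\le CKh|z|^3.
\]
Since $|\rho(y)-\rho(x)|\le Ch|z|$, we obtain $|e|\le CKh(1+|z|)^3$ at these points. The other points $x$ form a set of measure at most $Ch|z|$ by \eqref{eq:geom}, and there $|e|\le CK(1+|z|)^2$. Thus
\[
\int_\Omega|e(x,z)|\,dx\le CKh(1+|z|)^3\quad\text{for every }z.
\]
Integrating against $\eta(|z|)\,dz$ finishes the proof.
\end{proof}

\subsection{Consistency of the repulsion}

Let $\kappa(h)$ equal $\pi h$ for $m=1$, $2\pi h^2\log(1/h)$ for $m=2$, and $h^2$ for $m\ge3$.

\begin{theorem}\label{thm:R}
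Let $\supp\rho_Y\subset B_{R/2}$ with $R\ge1$, and let $h\le\frac12$ and $\lambda>0$. With probability at least $1-2e^{-\lambda^2}$,
\[
\Big|\frac{e^{\Rc_n[T]}}{\kappa(h)}-e^{\Rc[T]}\Big|\le\frac{2\lambda}{\kappa(h)\sqrt n}+C_{m,p,R}\,\delta(h)
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $m=1$, $2\le p<\infty$, $L:=\|\rho_Y\|_p\|\nabla\rho_Y\|_{p'}<\infty$, and $\delta(h)=Lh$.
\item[(ii)] $m=2$, $p$ and $L$ are as in (i), and $\delta(h)=(\|\rho_Y\|_2^2+L)/\log(1/h)$.
\item[(iii)] $m\ge3$, $1\le p<m/2$, and $\delta(h)=a(h)\|\rho_Y\|_{2p/(2p-1)}^2<\infty$, where
\[
a(h)=\begin{cases}h^2,&p<m/4,\\ h^2\log^{1/p}(1/h),&p=m/4,\\ h^{m/p-2},&p>m/4.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof constants depend only on $m,p,R$. The difference $T(x_1)-T(x_2)$ has density $G(z)=\int\rho_Y(y)\rho_Y(y+z)\,dy$, which is supported in $B_R$ and has $G(0)=\|\rho_Y\|_2^2$. Therefore
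\[
\E\,e^{\Rc_n[T]}=h^2J,\qquad J=\int_{\R^m}\frac{G(z)}{h^2+|z|^2}\,dz.
\]
By Hoeffding's inequality \eqref{eq:hoeff}, it suffices to prove $|h^2J/\kappa(h)-e^{\Rc[T]}|\le C\delta(h)$.

(i) Since $\int h(h^2+z^2)^{-1}dz=\pi$ and $G(0)-G(z)=\frac12\int(\rho_Y(y)-\rho_Y(y+z))^2dy$, symmetry in $y,y'$ gives
\[
0\le\pi G(0)-hJ\le h\iint_{\rho_Y(y')\le\rho_Y(y)}\frac{(\rho_Y(y)-\rho_Y(y'))^2}{(y-y')^2}\,dy'\,dy.
\]
We bound this by Hedberg's device \cite{Hed}; see also \cite{MS}. On the region of integration,
\[
0\le\rho_Y(y)-\rho_Y(y')\le\min\{\rho_Y(y),\,|y-y'|\,\Mc\rho_Y'(y)\},
\]
where $\Mc$ is the maximal operator. As $\int_\R\min\{\alpha,\beta|z|\}^2z^{-2}dz=4\alpha\beta$, the double integral is at most $4\int\rho_Y\,\Mc\rho_Y'\,dy$. This is at most $CL$ by H\"older's inequality and \eqref{eq:max}.

(ii) H\"older's inequality gives $|G(z)-G(0)|\le L|z|$. Hence
\[
J=\pi G(0)\log\Big(1+\frac{R^2}{h^2}\Big)+\O\Big(L\int_{B_R}\frac{dz}{|z|}\Big)=2\pi G(0)\log\frac1h+\O(G(0)+L).
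\]

(iii) Here $e^{\Rc[T]}-J=\int_{B_R}Gk_h\,dz$, where $k_h(z)=h^2|z|^{-2}(h^2+|z|^2)^{-1}$. As in \cite{CHMP}, we use Young's inequality, which gives $\|G\|_{p'}\le\|\rho_Y\|_{2p/(2p-1)}^2$. The claim follows from H\"older's inequality and
\[
\int_{B_R}k_h^p\,dz\le C\int_0^ht^{m-1-2p}\,dt+Ch^{2p}\int_h^Rt^{m-1-4p}\,dt\le Ca(h)^p.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:rates}
This is \cite[Theorem 2.21]{CHMP} with two corrections. First, $\Rc[T]$ is printed there where $e^{\Rc[T]}$ is meant. Second, $a(h)$ is given there as $h^{m-4p+2}$ for $p<m/4$ and as $h^2$ for $p>m/4$. Letting $n\to\infty$, any valid rate must bound $\int Gk_h\,dz$, and neither of these does.
\begin{itemize}
\item For every density, $\int Gk_h\,dz\ge h^2R^{-2}(1+R^2)^{-1}$. So no rate is better than $h^2$.
\item For the uniform density on $B_h$, $\int Gk_h\,dz\ge1/(20h^2)$, while $\|\rho_Y\|^2_{2p/(2p-1)}=|B_h|^{-1/p}$. So no rate is better than $h^{m/p-2}$.
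\end{itemize}
Thus our rates are optimal in both ranges. When $m=3$ the rate $h^2$ fails even for a fixed density, since $G$ is continuous and $\int_{B_h}Gk_h\,dz$ is of order $G(0)h$.
\end{remark}

\begin{corollary}
Let $T$ satisfy the hypotheses of Theorems \ref{thm:A} and \ref{thm:R}. Suppose that $h_n\to0$, $s_n\to s\in(0,\infty]$,
\[
s_n^2\Big(\sqrt{\frac{\log n}{nh_n^d}}+h_n\Big)\to0\qquad\text{and}\qquad\frac{\log n}{n\,\kappa(h_n/s_n)^2}\to0.
\]
Then $\Ec_n[s_nT]-2\log s_n-\log\kappa(h_n/s_n)\to\Ec[T;\Phi_s]$ almost surely.
\end{corollary}

\begin{proof}
The repulsion of $s_nT$ at bandwidth $h_n$ equals that of $T$ at bandwidth $h_n/s_n$. Apply both theorems with $\lambda^2=3\log n$, and then the Borel-Cantelli lemma. Finally, $\Ac[T;\Phi_t]$ is monotone in $t$ and, by monotone convergence, tends to $\Ac[T;\Phi_s]\in[-\infty,\infty)$ as $t\to s$.
\end{proof}

\section{Existence and uniqueness in one dimension}\label{sec:1D}

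Let $d=m=1$ and $\Omega=(0,1)$, and write $\Phi=\Phi_1$ and $\Ec[T]=\Ec[T;\Phi_1]$. This covers every finite $s$, because $\Ec[T;\Phi_s]=\Ec[sT]-\log s$.

\subsection{Reduction to the slope}

For measurable $u:(0,1)\to[0,\infty)$, identified up to null sets, define
\[
\Bc[u]=\Big(\int_0^1\frac{\rho^2}{u}\,dx\Big)^{-1}\in[0,\infty),\qquad
\Fc[u]=\int_0^1\Phi(\sigma u)\rho\,dx-\log\Bc[u]\in(-\infty,\infty].
\]
The next statement is the rearrangement step of \cite[Lemma 3.1]{CHMP}, which we prove in full. Recall that maps are subject to Assumption \ref{ass}(iii). It holds whenever $T$ is Lipschitz and $T'$ has a positive lower bound.

\begin{lemma}\label{lem:slope}
If $T$ is Lipschitz, then $\Ec[T]\ge\Fc[|T'|]$, with equality exactly when $T$ is monotone.
\end{lemma}

\begin{proof}
The attraction terms agree because $\Phi$ is even. Let $Z$ be the set where $T'$ vanishes or does not exist. Then $T(Z)$ is null by the area formula \eqref{eq:area}, and so $Z$ is null because $T(x_1)$ has a density. The area formula now gives $\rho_Y(y)=\sum_{T(x)=y}\rho(x)/|T'(x)|$ for almost every $y$, and
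\[
\int_\R\rho_Y^2\,dy\ge\int_\R\sum_{T(x)=y}\frac{\rho(x)^2}{|T'(x)|^2}\,dy=\int_0^1\frac{\rho^2}{|T'|}\,dx.
\]
Equality means that almost every $y$ has at most one preimage. This holds if $T$ is monotone. Otherwise it fails on an interval of values $y$, by the intermediate value theorem.
\end{proof}

\subsection{The global minimizer}

All we need to know about $\Phi$ is that
\[
g(v):=v\Phi'(v)=\int_\R\eta(|z|)\frac{2v^2z^2}{1+v^2z^2}\,dz
\]
is continuous and strictly increasing on $[0,\infty)$, with $g(0)=0$ and $g(\infty)=2$. This is clear from the integrand. The Euler-Lagrange equation of $\Fc$ is $\sigma u^2\Phi'(\sigma u)=\Bc[u]\rho$, that is,
\begin{equation}\label{eq:EL}
u\,g(\sigma u)=\Bc[u]\rho.
\end{equation}
We discard the formal solution $u=0$, whose energy is infinite.

\begin{theorem}\label{thm:main}
Equation \eqref{eq:EL} has exactly one nonzero solution $u_*\ge0$. It is continuous and lies between two positive constants. Moreover, $\Fc[u]>\Fc[u_*]$ for every measurable $u\ge0$ other than $u_*$.
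\end{theorem}

\begin{proof}
1. \emph{The critical point.} The function $\Theta(v)=vg(v)$ is an increasing homeomorphism of $[0,\infty)$. So for $b\ge0$ the equation $ug(\sigma u)=b\rho$ has the single solution $u_b=\Theta^{-1}(b\sigma\rho)/\sigma$, and $u_0=0$. The nonzero solutions of \eqref{eq:EL} are therefore the $u_b$ with $b=\Bc[u_b]>0$. For $b>0$ the function $u_b$ is continuous and lies between two positive constants, and
\begin{equation}\label{eq:scalar}
\frac b{\Bc[u_b]}=\int_0^1\frac{b\rho^2}{u_b}\,dx=\int_0^1g(\sigma u_b)\rho\,dx.
\end{equation}
The right side is strictly increasing in $b$. By bounded convergence it is continuous, with limits $0$ and $2$ as $b\to0$ and $b\to\infty$. Hence it equals $1$ for exactly one $b$, and this determines $u_*$.

2. \emph{Minimality.} We may assume $\Fc[u]<\infty$. Then $u>0$ almost everywhere, and
\[
q=\Bc[u]\frac{\rho^2}{u},\qquad q_*=\Bc[u_*]\frac{\rho^2}{u_*}=g(\sigma u_*)\rho
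\]
are probability densities. Since $g$ is strictly increasing,
\[
\Phi(\sigma u)-\Phi(\sigma u_*)=\int_{u_*}^ug(\sigma t)\,\frac{dt}t\ge g(\sigma u_*)\log\frac u{u_*},
\]
with strict inequality wherever $u\ne u_*$. Multiply by $\rho$, add $q_*\log(\Bc[u_*]/\Bc[u])$, and use $\log t\ge1-1/t$:
\[
\big(\Phi(\sigma u)-\Phi(\sigma u_*)\big)\rho+q_*\log\frac{\Bc[u_*]}{\Bc[u]}\ \ge\ q_*\log\frac{q_*}q\ \ge\ q_*-q.
\]
The left side integrates to $\Fc[u]-\Fc[u_*]$, and the right side to $0$.
\end{proof}

\begin{corollary}\label{cor:maps}
The minimizers of $\Ec$ among Lipschitz maps are exactly $\pm T_*+\textup{const}$, where $T_*(x)=\int_0^xu_*\,dt$. If $\rho,\sigma\in C^k$, then $T_*\in C^{k+1}$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:slope} and Theorem \ref{thm:main} give $\Ec[T]\ge\Fc[|T'|]\ge\Fc[u_*]=\Ec[T_*]$. Equality holds throughout exactly when $T$ is monotone and $|T'|=u_*$. Differentiation under the integral shows that $g$ is smooth on $(0,\infty)$, and there $\Theta'\ge g>0$. So $\Theta^{-1}$ is smooth on $(0,\infty)$, and $u_*=\Theta^{-1}(b\sigma\rho)/\sigma\in C^k$.
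\end{proof}

\begin{remark}
Theorem \ref{thm:main} does not need $u$ to be bounded or $\eta$ to be monotone. If $\rho$ has mass $\alpha$, the right side of \eqref{eq:scalar} has range $(0,2\alpha)$ and nothing else changes. The theorem therefore holds exactly when $\alpha>\frac12$, which is \cite[Remark 3.9]{CHMP}. The proof also applies verbatim to $\Phi(v)=\log(1+v^2)$, and with any bounded open subset of $\R^d$ in place of $(0,1)$.
\end{remark}

\begin{remark}
For completeness we recall how \cite[Lemma 3.10]{CHMP} produces discontinuous relaxed minimizers. Let $S$ be Lipschitz with $S'\ge\theta>0$, and let $\beta>0$ and $x_0\in(0,1)$. The increasing maps $S_k=S+\beta\min\{1,k(x-x_0)_+\}$ converge in $L^1$ to $S+\beta\mathbf 1_{\{x>x_0\}}$. The slope changes only on an interval of length at most $1/k$. On that interval $0<1/S_k'\le1/S'\le1/\theta$ and, since $0\le g\le2$,
\[
0\le\Phi(\sigma S_k')-\Phi(\sigma S')\le2\log(1+\beta k/\theta).
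\]
Thus $\Ec[S_k]=\Fc[S_k']\to\Fc[S']=\Ec[S]$. Taking $S=T_*$ shows that every map $T_*+\beta\mathbf 1_{\{x>x_0\}}$ is the limit of a minimizing sequence.
\end{remark}

\section{Conclusion and future work}

In one dimension, the non-convexity of the continuum t-SNE energy disappears once monotone maps are described by the logarithm of their slope. Well-posedness then reduces to a scalar equation and Gibbs' inequality.

We have not revisited the scale stability and higher dimensional existence results of \cite{CHMP}. When $d=m\ge2$ the singular values of $DT$ cannot be prescribed freely, so our argument does not extend directly. It would also be interesting to know whether the bound $\Fc[u]-\Fc[u_*]\ge\int_0^1 q_*\log(q_*/q)\,dx$, obtained in the proof of Theorem \ref{thm:main}, has a discrete analogue that controls minimizers of $\Ec_n$.

\appendix
\section{Classical results used in the proofs}\label{app}

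\textbf{Bernstein's inequality} \cite[Chapter 2]{BLM}. Let $S$ be the average of $k$ i.i.d.\ variables with values in $[0,B]$ and mean $\mu$. Their variance is at most $B\mu$, so $\P(|S-\mu|\ge t)\le2\exp(-kt^2/(2B\mu+\frac23Bt))$. In particular, for $\lambda\ge1$,
\begin{equation}\label{eq:bern}
\P\Big(|S-\mu|>2\lambda\sqrt{B\mu/k}+2\lambda^2B/k\Big)\le2e^{-2\lambda^2}\le e^{-\lambda^2}.
\end{equation}

\textbf{Hoeffding's inequality} \cite[Section 5a]{Hoe}. Let $U=\frac1{n(n-1)}\sum_{i\ne j}\psi(x_i,x_j)$, where $\psi$ is symmetric with values in $[0,1]$. Then $\P(|U-\E U|\ge t)\le2\exp(-2\lfloor n/2\rfloor t^2)$. In particular,
\begin{equation}\label{eq:hoeff}
\P\big(|U-\E U|\ge2\lambda/\sqrt n\big)\le2e^{-\lambda^2}.
\end{equation}

\textbf{The Hardy-Littlewood maximal theorem} \cite[Chapter I]{Stein}. Let $\Mc f(y)$ be the supremum of the averages of $|f|$ over bounded intervals containing $y$. Then
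\begin{equation}\label{eq:max}
\|\Mc f\|_r\le C_r\|f\|_r\qquad(1<r\le\infty).
\end{equation}

\textbf{The area formula} \cite[Section 3.3]{EG}. For Lipschitz $T:(0,1)\to\R$ and Borel $f\ge0$,
\begin{equation}\label{eq:area}
\int_0^1f\,|T'|\,dx=\int_\R\sum_{T(x)=y}f(x)\,dy.
\end{equation}

\end{document}
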